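# Optimal Decentralized Hyper-Gradient Computation without Convexity over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies hyper-gradient estimation in decentralized federated learning (FL) with non-convex training losses. The Hyper-Gradient Push of Terashita and Hara exchanges only vectors over time-varying directed networks. Its error bound, however, (i) needs every local loss to be strongly convex and (ii) contains two terms that persist however long the algorithm runs. To remove both restrictions, we express the hyper-gradient through an augmented linear system that is solvable for indefinite and singular Hessians. We solve this system by polynomial filters evaluated with Push-Sum. The resulting estimator converges to the true hyper-gradient with a fixed number of Push-Sum steps per average. Its sampling error decays as $N^{-1/2}$ in the number of samples, and its remaining error decays at an accelerated linear rate. We prove a matching lower bound for every term. For solvable implicit differentiation equations, we also give a variant that needs no spectral gap.

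## 1 Introduction

### 1.1 Background

A hyper-gradient tells a client how its hyper-parameters affect the validation loss of a jointly trained model. Terashita and Hara [1] introduced Hyper-Gradient Push (HGP) to estimate it over time-varying directed networks. HGP computes $M$ averages, each by $S$ steps of Push-Sum. Their main theorem states that, for $S$ above a threshold, with probability at least $1-\epsilon$,

$$
\frac{\|v-\mathrm d_\lambda f\|}{\|\partial_xf\|}\lesssim
\Big(\frac{\kappa_\lambda}{\alpha}+\frac{\beta\kappa_x}{\alpha^2}\Big)\sqrt{\log\frac{n(d_x+d_\lambda)}{\epsilon}}
+\frac{\beta\sqrt n}{\eta\alpha^2\delta}\tau^S+\exp(-O(M)).\tag{1}
$$

Here $n$ is the number of clients, $\alpha$ the strong convexity constant, and $\eta$ the step size. The constant $\beta$ bounds the mixed derivatives, $\kappa_x,\kappa_\lambda$ are noise levels, and $\delta,\tau$ describe the network. This guarantee leaves two problems open.

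**Curvature of the inner-cost.** The bound needs strong convexity at every client, whereas Hessians of neural networks are commonly singular or indefinite. The non-convex case is posed as future work in [1]. It also remains open in the recent bilevel method for the same networks [2].

**Irreducible error.** The first two terms of (1) do not decrease with $M$. Methods for strongly convex optimization can remove such terms (Table 1), but their guarantees need a positive definite Hessian.

*Table 1: Guarantees for the linear system that defines the hyper-gradient.*

| | Hessian | Network | Sampling error | Consensus bias |
|---|---|---|---|---|
| HGP [1] | Positive definite | Time-varying directed | Does not vanish | $O(\tau^S)$ |
| Push-DIGing [3] | Positive definite | Time-varying directed | Exact oracle only | None |
| MG-ADSGD [4] | Positive definite | Static undirected | Optimal up to logarithms | None |
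| **FHGP (this paper)** | **May be indefinite and singular** | **Time-varying directed** | **Optimal** | **None** |

### 1.2 Our Contributions

We propose Filtered Hyper-Gradient Push (FHGP), which uses the same Push-Sum routine as HGP and messages of size $O(d_x)$. We let the *average* Hessian have its spectrum anywhere in $[-\ell,-\alpha]\cup\{0\}\cup[\alpha,L]$.

- With $M$ averages and $N\ge M$ samples per client, we replace the right side of (1) by
$$
\Big(\frac{\kappa_\lambda}{\alpha}+\frac{\beta\kappa_x}{\alpha^2\sqrt n}\Big)\sqrt{\frac{2+\log(1/\epsilon)}{N}}+\frac\beta\alpha\exp\Big(-\frac{c\,\alpha M}{\sqrt{L\ell}}\Big).
$$
The threshold on $S$ keeps the same order (Theorem 1).
- We show that no estimator has smaller sampling terms, and that no span algorithm has a better exponent, up to absolute constants (Theorem 2).
- We extend the bound to inexact inner-solutions (Corollary 2). When the implicit differentiation equations are solvable, we obtain an $N^{-1/2}$ sampling error that does not involve $\alpha$ (Theorem 3).

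**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\dagger$ is the Moore–Penrose inverse. For a family $y=(y_i)_{i=1}^n$ held by the clients, $\bar y$ is its mean. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Preliminaries

Section 2.1 describes the network, Section 2.2 the learning problem, and Section 2.3 the quantity to be estimated.

### 2.1 Time-Varying Directed Networks and Push-Sum

The clients communicate over a sequence of directed graphs with self-loops. The sequence is independent of the samples, and we condition on it.

**Assumption 1.** For some integer $B$ and every $t\ge0$, the union of the graphs at steps $tB,\dots,(t+1)B-1$ is strongly connected.

In one *call* of Push-Sum, client $i$ starts with a vector $y_i$ and a weight $1$. For $S$ steps, it splits both evenly among its out-neighbors and adds up what it receives. It outputs its final vector divided by its final weight $\omega_i>0$. The output has the form $\mathrm{PS}(y)_i=\sum_jW_{ij}y_j$, where

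$$
\sum_jW_{ij}=1,\qquad\sum_i\omega_i=n,\qquad\sum_i\omega_i\,\mathrm{PS}(y)_i=\sum_iy_i.\tag{2}
$$

Every time shift of the graph sequence satisfies Assumption 1 with $2B$. Hence, by [5, Lemma 1], there are $\delta\in(0,1]$ and $\tau\in(0,1)$ such that every call satisfies

$$
|W_{ij}-1/n|\le\gamma/n\quad\text{for all }i,j,\qquad\gamma=8n\tau^S/\delta.\tag{3}
$$

Our proofs use the network only through (2) and (3).

### 2.2 Decentralized Federated Learning

Client $i$ has a hyper-parameter $\lambda_i\in\mathbb R^{d_\lambda}$, an inner-cost $g_i(x,\lambda_i;\xi_i)$, and an outer-cost $f_i(x,\lambda_i)$. Training returns a stationary point $x\in\mathbb R^{d_x}$ of $\sum_i\mathbb E g_i$. At this point, put

$$
H_i=\mathbb E\,\partial_x^2g_i,\qquad J_i=\mathbb E\,\partial^2_{x\lambda}g_i\in\mathbb R^{d_\lambda\times d_x},\qquad a_i=\partial_\lambda f_i,\qquad b_i=\partial_xf_i.
$$

Let $H=\frac1n\sum_iH_i$, $b=\frac1n\sum_ib_i$, and $G=\frac1n\sum_i\|b_i\|$. As in [1], $\partial_xf$ is the concatenation of the $b_i$, so $\sqrt nG\le\|\partial_xf\|$.

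### 2.3 Hyper-Gradient Computation

The hyper-gradient $\mathrm d_\lambda f$ is the concatenation of

$$
h_i=a_i-J_iH^\dagger b.\tag{4}
$$

For invertible $H$, this follows from the implicit function theorem. Under strong convexity, it is the quantity that HGP approximates through the series $H^{-1}=\eta\sum_m(I-\eta H)^m$. For singular $H$, Arbel and Mairal [6, Theorem 2] derive (4) at local minimizers of smooth, coercive, parametric Morse–Bott costs, with the minimizer selected by gradient flow. We take (4) as the definition.

## 3 Estimating Hyper-Gradient without Convexity

We first explain why the fixed-point method fails. We then give an equivalent system for (4) and solve it over the network.

### 3.1 Main Challenge

We replace strong convexity by the following condition.

**Assumption 2.** There are $0<\alpha\le\ell\le L$ and $\beta$ such that $\|H_i\|\le L$, $\|J_i\|\le\beta$, and the spectrum of $H$ lies in $[-\ell,-\alpha]\cup\{0\}\cup[\alpha,L]$.

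At a local minimizer, degenerate or not, one can take $\ell=\alpha$.

The series used by HGP grows exponentially along a negative eigenvalue. It grows linearly along $\ker H$, since the validation gradient $b$ need not lie in the range of $H$. Even if $J_i$ annihilates that kernel, its samples need not. Passing to $H^2w=Hb$ squares the condition number. It also leaves uncorrected any noise that enters the kernel.

We therefore need a solvable system whose residual controls the whole error, including its kernel component.

### 3.2 An Equivalent Augmented System

Let $X=H/\alpha$, and let $\Pi$ be the orthogonal projector onto $\ker H$. Define

$$
\Omega=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix},\qquad\mathcal A(t)=tI_3+\Omega .
$$

On triples $z=(s,w,y)\in\mathbb R^{3d_x}$, a $3\times3$ matrix combines the three blocks, and a $d_x\times d_x$ matrix acts on each block. Consider the residual

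$$
e(z)=(0,b,0)-\mathcal A(X)z=(-Xs,\;b-s-Xw,\;-w-Xy).
$$

**Lemma 1.** Under Assumption 2, the system $e(z)=0$ has a solution. For every $z=(s,w,y)$, the first block of $e(z)$ is orthogonal to $\ker H$, and $\|w-X^\dagger b\|\le\sqrt3\,\|e(z)\|$.

**Remark 1.** The residual is affine in $(H,b)$. It is therefore an average of local residuals, each computable by Hessian-vector products.

### 3.3 Stochastic and Decentralized Approximation of Hyper-Gradient

**An approximate inverse.** Put

$$
\Lambda=\sqrt{L\ell}/\alpha,\qquad r_0=\lceil32\Lambda\rceil,\qquad R=12r_0 .
$$

Parametrize $t$ by $\theta\in[0,\pi]$ through

$$
\alpha t=4L(\cos\theta_0-\cos\theta),\qquad\theta_0=\arccos\big(1-\ell/(2L)\big).\tag{5}
$$

This range contains all $t$ with $\alpha t\in[-\ell,L]$. With the Jackson kernel $D(\psi)=\big(\frac{\sin(r_0\psi/2)}{r_0\sin(\psi/2)}\big)^4$, define

$$
q(t)=\frac{D(\theta-\theta_0)+D(\theta+\theta_0)}{1+D(2\theta_0)},\qquad Q=1-(1-q)^2,\qquad\phi(t)=\frac{1-Q(t)}t,
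$$

$$
\mathcal P=\phi I_3-\phi^2\Omega+\phi^3\Omega^2+Q\,\Omega^\top .
$$

These are polynomials in $t$ of degree less than $R$. The first three terms of $\mathcal P$ approximate $\mathcal A(t)^{-1}$ for $|t|\ge1$. The last term supplies the pseudo-inverse at $t=0$.

> **Algorithm 1: $\mathrm{Filter}(P,r,N')$**, for $P=\sum_{m<R}c_m\cos m\theta$
>
> 1. Set $u^{(0)}=\mathrm{PS}(r)$.
> 2. For $m=0,\dots,R-1$:
>    - Client $i$ averages $N'$ fresh sample Hessians into $\hat H_i$ and sets $\hat A_i=I-(\hat H_i+2\ell I)/(4L)$.
>    - It sets $y_i=\hat A_iu_i^{(0)}$ if $m=0$, and $y_i=2\hat A_iu_i^{(m)}-u_i^{(m-1)}$ otherwise.
>    - The clients compute $u^{(m+1)}=\mathrm{PS}(y)$.
> 3. Client $i$ returns $o_i=\sum_mc_mu_i^{(m)}$.

**Refinement.** Fix integers $N\ge M\ge1$ and $\epsilon\in(0,1)$. Put

$$
p=2+\log(1/\epsilon),\qquad\sigma_*=\frac{\kappa_x}\alpha\sqrt{\frac p{nN}},
$$

with $\kappa_x$ from Assumption 3 below. For a small absolute constant $c_0$, let $K$ be the largest positive integer with

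$$
4RK\le M,\qquad2^{K/2}\sigma_*\le c_0.\tag{6}
$$

Set $K=0$ if there is none. The batch sizes are $N_k=\lceil2^{k-K}N/(4R)\rceil$.

> **Algorithm 2: Filtered Hyper-Gradient Push (FHGP)**
>
> 1. Set $z_i^0=\mu_i^{-1}=\rho_i^{-1}=0\in\mathbb R^{3d_x}$.
> 2. For $k=0,\dots,K-1$:
>    - Average $RN_k$ fresh sample Hessians into $\hat H_i$, and set $\rho_i^k=(0,b_i,0)-\mathcal A(\hat H_i/\alpha)z_i^k$.
>    - Compute $r^k=\mathrm{PS}(\mu^{k-1}+\rho^k-\rho^{k-1})$. Set $\mu_i^k=\omega_ir_i^k$, using the weights of this call.
>    - Compute $o^k=\mathrm{Filter}(\mathcal P,r^k,N_k)$ and $z^{k+1}=\mathrm{PS}(z^k+o^k)$.
> 3. Let $w_i$ be the middle block of $z_i^K$. Average $N$ fresh sample Jacobians into $\hat J_i$, and return $v_i=a_i-\hat J_iw_i/\alpha$.

Sample matrices enter only through products with vectors. Each message contains $3d_x+1$ numbers. We now state the error bound.

**Assumption 3.** Samples are independent across draws and clients. A sample Hessian of client $i$ has mean $H_i$ and differs from it by at most $\kappa_x$ in norm. A sample Jacobian has mean $J_i$ and differs from it by at most $\kappa_\lambda$.

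**Theorem 1.** There are absolute constants $c_0,c,C>0$ with the following property. Suppose that Assumptions 1–3 hold and

$$
S\ge\log\frac{8nL}{c_0\delta\alpha}\Big/\log\frac1\tau .
$$

Then FHGP makes at most $M$ calls of Push-Sum, and each client draws at most $N$ Hessians and $N$ Jacobians. With probability at least $1-\epsilon$, we have $\|v-\mathrm d_\lambda f\|\le\mathcal E\,\|\partial_xf\|$, where

$$
\mathcal E=C\left(\frac{\kappa_\lambda}\alpha\sqrt{\frac pN}+\frac{\beta\kappa_x}{\alpha^2}\sqrt{\frac p{nN}}+\frac\beta\alpha\exp\Big(-\frac{c\,\alpha M}{\sqrt{L\ell}}\Big)\right).
$$

For each client $i$, we also have $\|v_i-h_i\|\le\mathcal EG$ with probability at least $1-\epsilon$.

**Remark 2.** The setting and budget of (1) correspond to $\ell=\alpha$ and $N=M$. In that case, Theorem 1 divides the two noise terms by $\sqrt M$ and $\sqrt{nM}$, and it removes both the dimensions and the $\tau^S$ term. It also raises the order of the exponent from $M\alpha/L$ to $M\sqrt{\alpha/L}$. The threshold in [1] is $S\ge\log\frac{16\sqrt n(1-\eta\alpha)}{\delta\eta\alpha}/\log\frac1\tau$. For $\eta=1/(2L)$, it has the same order as ours.

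## 4 Related Work

We compare earlier work by its assumptions on the inner-cost and by its treatment of the linear system, and then credit the techniques we use.

**Strongly convex inner-costs.** Grazzi et al. [7] analyze stochastic hyper-gradients for a single client under a contraction condition. FAB [2] solves bilevel problems over time-varying directed networks, with exact gradients and strongly convex local inner-costs.

For positive definite Hessians, one can also obtain $H^{-1}b$ by minimizing a quadratic. Push-DIGing [3] then converges linearly with exact products. MG-ADSGD [4] is accelerated and stochastic, but it needs a static undirected network and loses a logarithm in the number of samples. Stochastic Push-Pull can lose its speedup in $n$ on time-varying networks [8].

**Non-convex inner-costs.** Arbel and Mairal [6] justify (4), and their algorithm calls an approximate solver for the pseudo-inverse. Theorem 1 provides such a solver with optimal rates. Other methods [9, 10] bound stationarity measures of a reformulated bilevel problem rather than the error in (4).

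**Indefinite and singular systems.** With exact products on one machine, polynomial methods for two spectral intervals are classical [11]. So is the condition $Q(0)=1$, $Q'(0)=0$ for inconsistent systems [12]. We do not claim the deterministic rate on one machine as new.

Wang and Bertsekas [13] stabilize stochastic iterations for solvable singular systems. Srivastava and Cortés [14] solve noiseless equations over directed networks without definiteness of the local matrices. To our knowledge, simultaneous optimality in samples and averaging rounds for indefinite, singular, inconsistent systems is new, even with a central server.

**Techniques.** The update of $\mu$ is the tracking device of [3]. Jackson kernels, iterative refinement, and growing batches are standard. Allen-Zhu and Li [15] study Chebyshev recurrences with inexact products.

Our main additional estimate is Lemma 4. It shows that the filter's error stays small after multiplication by $X$, whose norm can be $L/\alpha$. Multiplying norms instead would cost a factor $(L/\alpha)^2$ in the batch size needed for contraction. Our communication lower bound combines the approximation-theoretic method of Nemirovski [16] with the chain splitting of Arjevani and Shamir [17].

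## 5 Optimality of the Error Bound

In a *span algorithm*, client $i$ holds a subspace of $\mathbb R^{d_x}$. The subspace starts from $b_i$ and is closed under multiplication by $H_i$ at no cost. One round gives every client the sum of all subspaces. The output is $a_i-J_iw$ for some $w$ in the client's subspace. With exact products, FHGP is a span algorithm that uses one round per call.

**Theorem 2.** Fix the parameters of Assumptions 2 and 3 with $L\ge6\alpha$, and fix $G>0$. Consider instances that satisfy these assumptions with $\|b_i\|=G$ for all $i$.

(a) Let $\epsilon\le1/8$ and $N\ge\log(1/\epsilon)$. Suppose that an estimator sees all $a_i,b_i$, together with $N$ sample Hessians and $N$ sample Jacobians from each client. On some instance, with probability greater than $\epsilon$,

$$
\|v_1-h_1\|\ge cG\min\left\{\frac\beta\alpha,\ \frac{\kappa_\lambda}\alpha\sqrt{\frac pN}+\frac{\beta\kappa_x}{\alpha^2}\sqrt{\frac p{nN}}\right\}.
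$$

(b) Let $n\ge2$. For every $M$, there is a noiseless instance on which every span algorithm with $M$ rounds satisfies

$$
\|v_i-h_i\|\ge cG\,\frac\beta\alpha\exp\Big(-\frac{C\alpha M}{\sqrt{L\ell}}\Big)\quad\text{for all }i.
$$

The cap in (a) is necessary, since $v_i=a_i$ has error at most $\beta G/\alpha$. The instances in (a) have positive definite $H$. Thus negative curvature and singularity do not change the order of the worst-case sampling error. Negative curvature multiplies the number of rounds by $\Theta(\sqrt{\ell/\alpha})$.

## 6 Conclusion

We showed that hyper-gradients can be estimated over time-varying directed networks without convexity or invertibility. The estimator exchanges model-sized vectors, keeps the length of each Push-Sum call fixed, and has no error floor. Each term of its error bound has a matching lower bound.

## Limitation and Future Work

FHGP needs the values $n,\alpha,\ell,L,\kappa_x$ and a sufficient $S$. Theorem 2(b) concerns the number of averages used by span algorithms. It does not show that $S$ is optimal, and Push-Sum can mix slowly on unfavorable networks. The absolute constants have not been optimized, and we report no experiments.

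## A Proof of Lemma 1

The triple $(\Pi b,X^\dagger b,-(X^\dagger)^2b)$ has zero residual. For general $z$, write $e(z)=(e_1,e_2,e_3)$. Then $\Pi e_1=-\Pi Xs=0$, and

$$
X^\dagger e_2=X^\dagger b-X^\dagger s-(I-\Pi)w,\qquad-(X^\dagger)^2e_1=X^\dagger s,\qquad\Pi e_3=-\Pi w .
$$

These three vectors sum to $X^\dagger b-w$. Since $\|X^\dagger\|\le1$, the Cauchy–Schwarz inequality gives the claim. ∎

## B Proof of Theorem 1

We prove a slightly more general statement for use in Appendix D.2. The sample Hessians of client $j$ may have a mean $H_j'$ with $\|H_j'-H_j\|\le\nu$, and they differ from $H'_j$ by at most $\kappa_x$. The second condition of (6) is then replaced by

$$
2^{K/2}\sigma_*+K\nu/\alpha\le c_0.\tag{7}
$$

Theorem 1 is the case $\nu=0$.

### B.1 Preliminary

Write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. For a family $y$, put

$$
|y|=\max_i\|y_i\|_p,\qquad\operatorname{dis}(y)=\max_i\|y_i-\bar y\|_p .
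$$

All such quantities below are finite because the samples are bounded. By (2),

$$
\mathrm{PS}(y)_i-\bar y=\sum_j(W_{ij}-\tfrac1n)y_j=\sum_j(W_{ij}-\tfrac1n)(y_j-\bar y).\tag{8}
$$

By (3), the $p$-norm of this vector is at most $\frac\gamma n\sum_j\|y_j\|_p$. It is also at most $\gamma\operatorname{dis}(y)$.

**Lemma 2 (Polynomials).** Let $0<\alpha\le\ell\le L$. The following hold on the range of (5).

1. We have $Q(0)=1$, $\phi(0)=0$, $0\le Q\le1$, and $|t|Q\le1$. If $|t|\ge1$, then $|t|Q\le1/40$.
2. Each $P\in\{\phi,\mathcal P\}$ has degree less than $R$. If $P=\sum c_m\cos m\theta$ and $tP=\sum d_m\cos m\theta$, then $\sum\|c_m\|+\sum\|d_m\|\le C$ and $\sum\|c_m\|^2\le C/R$.
3. If $|t|\ge1$, then $\|I_3-\mathcal A\mathcal P\|\le1/10$. At $t=0$, we have $I_3-\mathcal A\mathcal P=\operatorname{diag}(1,0,0)$.

*Proof.* The function $q$ is an even trigonometric polynomial of degree at most $2r_0-2$. It is therefore a polynomial in $t$ with the same degree bound. We have $q=1$ at $t=0$, and $0\le q\le2$. Hence $0\le Q\le\min(1,2q)$. Moreover, $\phi=(1-q)^2/t$ is a polynomial of degree at most $4r_0-5$ that vanishes at $0$. This gives the degree claim.

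Put $s=|\sin\frac{\theta-\theta_0}2|$ and $y=\Lambda s$. We have

$$
|t|=\frac{8L}\alpha\,s\,\sin\frac{\theta+\theta_0}2,\qquad\frac12\sqrt{\ell/L}=\sin\frac{\theta_0}2\le\sin\frac{\theta+\theta_0}2\le s+\sqrt{\ell/L}.
$$

Also, $\sin^2\frac{\theta+\theta_0}2-s^2=\sin\theta\sin\theta_0\ge0$, so both kernels in $q$ are at most $(r_0s)^{-4}$. Using $L/\alpha\le\Lambda^2$, we obtain

$$
4y\le|t|\le8y(1+y),\qquad Q\le\min\{1,\,4(32y)^{-4}\}.\tag{9}
$$

If $|t|\ge1$, then $y\ge1/9$, and so $|t|\le80y^2$. Therefore $|t|Q\le320\cdot81/32^4<1/40$. This proves part 1.

Bernstein's inequality for $1-q$ gives $|1-q|\le2r_0|\theta-\theta_0|\le Cy$. Together with $|1-q|\le1$ and (9), this gives $|\phi|\le C/(1+y)$. By (9), $Q$ and $|t|Q$ obey the same bound.

Up to sign, the nonzero entries of $\mathcal P$ are $\phi,\phi^2,\phi^3,Q$. Those of $t\mathcal P-I_3$ are $Q,\phi(1-Q),\phi^2(1-Q),tQ$. Each such entry $F$ satisfies $|F|\le C/(1+y)$. Since $y\ge\Lambda|\theta-\theta_0|/\pi$, it follows that

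$$
\int_0^\pi F^2\,d\theta\le C/\Lambda\le C/R .
$$

By Parseval's identity, the squared coefficients of $F$ sum to at most $C/R$. There are at most $R+1$ coefficients, so their absolute values sum to at most $C$. This proves part 2 for $\mathcal P$, and also for its diagonal entry $\phi$.

Finally, $t\phi=1-Q$ and $\Omega^3=0$ give

$$
I_3-\mathcal A\mathcal P=Q\,\big(I_3-\Omega\Omega^\top-\phi\Omega+\phi^2\Omega^2-t\Omega^\top\big).
$$

For $|t|\ge1$, we have $|\phi|\le1$, so the norm is at most $4|t|Q\le1/10$. At $t=0$, the matrix equals $I_3-\Omega\Omega^\top=\operatorname{diag}(1,0,0)$. ∎

**Lemma 3 (Noise).** Let $\Xi_j^{(m)}$ be the average of a fresh batch of $N'$ sample Hessians of client $j$, minus $H'_j$. Suppose that $u^{(m)}$ is determined before batch $m$ is drawn and that $|u^{(m)}|\le U$. For deterministic matrices $F_{mj}$ with $\|F_{mj}\|\le\varpi_m/n$,

$$
\Big\|\sum_{m,j}F_{mj}\Xi_j^{(m)}u_j^{(m)}\Big\|_p\le\kappa_xU\Big(\frac p{nN'}\sum_m\varpi_m^2\Big)^{1/2}.
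$$

*Proof.* For $p\ge2$, real martingale differences $Y_k$ satisfy [18]

$$
\Big\|\sum_kY_k\Big\|_p^2\le(p-1)\sum_k\|Y_k\|_p^2.\tag{10}
$$

To obtain (10) for vectors, apply it to $\langle g,Y_k\rangle$, where $g$ is an independent standard Gaussian vector. This multiplies every $p$-norm by the same constant.

Now reveal the individual samples one at a time, in order of $m$. Each sample contributes a martingale difference of $p$-norm at most $\varpi_m\kappa_xU/(nN')$. There are $nN'$ samples for each $m$, so (10) gives the claim. ∎

The next lemma does not use the spectral gap.

**Lemma 4 (Filter).** Suppose that $0<\alpha\le\ell\le L$, $\|H_j\|\le L$, and $H\succeq-\ell I$. Put

$$
\sigma=\frac{\kappa_x}\alpha\sqrt{\frac p{nRN'}},\qquad\zeta=\sigma+\frac{L\gamma+\nu}\alpha .
$$

Let $P\in\{\phi,\mathcal P\}$ and $o=\mathrm{Filter}(P,r,N')$. If $\zeta$ is below a small absolute constant, then $|o|\le C|r|$ and, for every $i$,

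$$
\|o_i-P(X)\bar r\|_p+\big\|X\big(o_i-P(X)\bar r\big)\big\|_p\le C\zeta|r|.
$$

*Proof.* Let $A=I-(H+2\ell I)/(4L)$. Define $A_j'$ in the same way from $H_j'$, so that $\|A'_j\|\le2$. The spectrum of $A$ lies in $[1/4,\,1-\ell/(4L)]$.

The Chebyshev polynomials are given by $\mathsf T_m(\cos\theta)=\cos m\theta$ and $\mathsf U_m(\cos\theta)=\sin((m+1)\theta)/\sin\theta$. Therefore

$$
\|\mathsf T_m(A)\|\le1,\qquad\|\mathsf U_m(A)\|\le2\sqrt{L/\ell},\qquad P(X)=\sum_mc_m\mathsf T_m(A).
$$

Let $U$ be the maximum of $|r|,|u^{(0)}|,\dots,|u^{(R)}|$. Let $s_m$ be the mean input of the call that produces $u^{(m)}$. In particular, $s_0=\bar r$.

**Bounding the disagreement.** Each input is a vector of $p$-norm at most $5U$ plus a noise term. The noise term is $-\Xi_j^{(m)}u_j^{(m)}/(2L)$. It is halved for $m=0$ and absent in the first call. By Lemma 3, it contributes at most $\gamma\alpha\sigma\sqrt R\,U/(2L)$ to (8). Since $\sqrt R\le CL/\alpha$, we obtain

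$$
\|u_i^{(m)}-s_m\|_p\le C\gamma U,\qquad\|s_m\|_p\le CU.\tag{11}
$$

**Bounding the recurrence error.** For $m\ge1$, averaging the inputs gives

$$
s_{m+1}=2As_m-s_{m-1}+\xi_m+\eta_m,
$$

where

$$
\xi_m=-\frac1{2Ln}\sum_j\Xi_j^{(m)}u_j^{(m)},
$$

$$
\eta_m=\frac2n\sum_jA_j'(u_j^{(m)}-s_m)+2(\bar A'-A)s_m-(\bar u^{(m-1)}-s_{m-1}).
$$

Similarly, $s_1=As_0+\xi_0+\eta_0$, where the last term of $\eta_0$ is omitted and all other terms are halved. By (11), $\|\eta_m\|_p\le C(\gamma+\nu/L)U$.

The error $\varepsilon_m=s_m-\mathsf T_m(A)\bar r$ obeys the same recurrence with $\varepsilon_0=0$. Hence

$$
\varepsilon_m=\sum_{k<m}\mathsf U_{m-1-k}(A)(\xi_k+\eta_k).
$$

Apply Lemma 3 to the $\xi_k$ with $\varpi_k=1/\sqrt{L\ell}$, and the triangle inequality to the $\eta_k$. Since $R\le C\Lambda$ and $\Lambda\sqrt{L/\ell}=L/\alpha$,

$$
\|\varepsilon_m\|_p\le\frac R\Lambda\sigma U+CR\sqrt{L/\ell}\,(\gamma+\nu/L)U\le C\zeta U\qquad(m\le R).\tag{12}
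$$

Equations (11) and (12) give $U\le|r|+C\zeta U$. Thus $U\le2|r|$ for small $\zeta$, and Lemma 2 gives $|o|\le C|r|$.

**Bounding the output error.** We have

$$
o_i-P(X)\bar r=\underbrace{\sum_mc_m(u_i^{(m)}-s_m)}_{\text{(A)}}+\underbrace{\sum_mc_m\varepsilon_m}_{\text{(B)}}.
$$

By (11) and $\|X\|\le L/\alpha$, both (A) and $X\cdot$(A) have $p$-norm at most $C\zeta U$. By (12), so does (B). It remains to bound $X\cdot$(B).

We have $X=\frac{4L}\alpha(\cos\theta_0\,I-A)$. With $\chi_0=1$ and $\chi_m=1/2$ for $m\ge1$, the recurrence reads

$$
A\varepsilon_m=\tfrac12(\varepsilon_{m+1}+\varepsilon_{|m-1|})-\chi_m(\xi_m+\eta_m).
$$

The coefficients $d_m$ arise from the $c_m$ through (5) and the identity $\cos\theta\cos m\theta=\frac12(\cos(m+1)\theta+\cos|m-1|\theta)$. This identity has the same form as the last display, without the perturbation. Therefore

$$
X\sum_mc_m\varepsilon_m=\sum_md_m\varepsilon_m+\frac{4L}\alpha\sum_m\chi_mc_m\xi_m+\frac{4L}\alpha\sum_m\chi_mc_m\eta_m.
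$$

The first and third sums have $p$-norm at most $C\zeta U$, because $\sum\|d_m\|+\sum\|c_m\|\le C$. For the second sum, Lemma 3 with $\varpi_m=2\|c_m\|/\alpha$ gives the bound

$$
2\sigma U\Big(R\sum_m\|c_m\|^2\Big)^{1/2}\le C\sigma U .\qquad∎
$$

### B.2 Proof of Theorem 1

Each epoch makes $R+3\le4R$ calls, so there are at most $M$ calls. Each client draws $\sum_k2RN_k\le2RK+N/2\le N$ Hessians.

The condition on $S$ means $L\gamma/\alpha\le c_0$. For $k<K$, put

$$
\sigma_k=\frac{\kappa_x}\alpha\sqrt{\frac p{nRN_k}}\le2\cdot2^{(K-k)/2}\sigma_* .
$$

This sequence is non-increasing. By (7), Lemma 4 applies in every epoch with $\zeta\le3c_0$. Until $c_0$ is fixed below, the constants $C$ do not depend on it. Define

$$
E_k=\|e(\bar z^k)\|_p,\qquad Y_k=\max_i\|r_i^k-e(\bar z^k)\|_p,\qquad D_k=\frac L\alpha\operatorname{dis}(z^k),
$$

with the convention $Y_K=0$. Let

$$
V_k=E_k+20Y_k+D_k,\qquad Z=\max_{k\le K}|z^k| .
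$$

For $k<K$, we have $|r^k|\le V_k$ and $|o^k|\le CV_k$. Initially, $E_0\le G$, $Y_0\le\gamma G$, and $D_0=0$.

**Bounding $D_{k+1}$.** By (8), $z_i^{k+1}=\bar z^k+\bar o^k+\Delta_i$ with $|\Delta|\le C\gamma V_k$. Hence

$$
\frac L\alpha|\Delta|+D_{k+1}\le Cc_0V_k,\qquad|z^{k+1}-z^k|\le CV_k.\tag{13}
$$

**Bounding $E_{k+1}$.** Write $e=e(\bar z^k)$, and evaluate $\mathcal A$ and $\mathcal P$ at $X$. Then

$$
e(\bar z^{k+1})=(I-\mathcal A\mathcal P)e-\mathcal A\mathcal P(\bar r^k-e)-\mathcal A(\bar o^k-\mathcal P\bar r^k)-\mathcal A\bar\Delta .
$$

Decompose along an orthonormal eigenbasis of $X$. Each eigenvalue is zero or has modulus at least one. On the kernel, the first block of $e$ vanishes by Lemma 1. Part 3 of Lemma 2 thus gives $\|(I-\mathcal A\mathcal P)e\|\le\|e\|/10$ and $\|\mathcal A\mathcal P\|\le2$. Lemma 4 bounds the third term, and (13) bounds the fourth. We obtain

$$
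E_{k+1}\le E_k/10+2Y_k+Cc_0V_k.\tag{14}
$$

**Bounding $Y_{k+1}$.** Let $k+1<K$. By (2) and induction, $\bar\mu^k=\bar\rho^k$. The call that produces $r^{k+1}$ therefore has mean input $\bar\rho^{k+1}$. Separating disagreement, noise, and bias gives

$$
\|\bar\rho^{k+1}-e(\bar z^{k+1})\|_p\le D_{k+1}+(\sigma_k+\nu/\alpha)Z .
$$

Let $\Xi_j^k$ be the noise of the batch used in $\rho_j^k$. The input of client $j$ is

$$
\mu_j^k-\mathcal A(H_j'/\alpha)(z_j^{k+1}-z_j^k)-\Xi_j^{k+1}z_j^{k+1}/\alpha+\Xi_j^kz_j^k/\alpha .
$$

Since the weights sum to $n$, we have $\frac1n\sum_j\|\mu_j^k\|_p\le|r^k|$. Insert the inputs into (8), and apply Lemma 3 separately to the two noise terms. This gives

$$
\|r_i^{k+1}-\bar\rho^{k+1}\|_p\le\gamma|r^k|+\frac{3L\gamma}\alpha|z^{k+1}-z^k|+2\gamma\sigma_kZ .
$$

Together with (13), these bounds give

$$
Y_{k+1}\le Cc_0V_k+C(\sigma_k+\nu/\alpha)Z.\tag{15}
$$

For $k+1=K$, (15) holds by convention.

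**Combining the bounds.** For small $c_0$, (13)–(15) yield

$$
V_{k+1}\le V_k/4+C(\sigma_k+\nu/\alpha)Z.\tag{16}
$$

By (7), $\sum_{k<K}(\sigma_k+\nu/\alpha)\le Cc_0$. Summing (16) and using (13), we get

$$
Z\le C\sum_kV_k\le CG+Cc_0Z .
$$

Fix $c_0$ small enough that this implies $Z\le CG$. Unrolling (16) gives

$$
V_K\le CG\Big(4^{-K}+\sum_{j=1}^K4^{-j}\big(2^{j/2}\sigma_*+\nu/\alpha\big)\Big)\le CG\,(4^{-K}+\sigma_*+\nu/\alpha).
$$

The integer $K+1$ violates one of the two conditions that define $K$. If $4R(K+1)>M$, then $4^{-K}\le4\exp(-cM/\Lambda)$. Otherwise, $c_0<4^{K+1}(\sigma_*+\nu/\alpha)$. In both cases, Lemma 1 and $\operatorname{dis}(z^K)\le V_K$ give

$$
\|w_i-X^\dagger b\|_p\le CG\big(\exp(-cM/\Lambda)+\sigma_*+\nu/\alpha\big),\qquad\|w_i\|_p\le CG.\tag{17}
$$

Now take $\nu=0$. Since $X^\dagger=\alpha H^\dagger$,

$$
v_i-h_i=-J_i(w_i-X^\dagger b)/\alpha-(\hat J_i-J_i)w_i/\alpha .
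$$

By (10), $\|(\hat J_i-J_i)w_i\|_p\le\kappa_\lambda\sqrt{p/N}\,\|w_i\|_p$. With a large enough constant in $\mathcal E$, (17) therefore gives $\|v_i-h_i\|_p\le\mathcal EG/3$. Minkowski's inequality in $L^{p/2}$ then gives

$$
\|v-\mathrm d_\lambda f\|_p\le\sqrt n\,\mathcal EG/3\le\mathcal E\|\partial_xf\|/3 .
$$

Both claims follow from Markov's inequality, since $3^{-p}\le\epsilon$. ∎

## C Proof of Theorem 2

All instances have $g_i=\frac12x^\top\hat H_ix+\lambda_i^\top\hat J_ix$ and $f_i=b_i^\top x$, evaluated at $x=0$ and $\lambda=0$.

### C.1 Number of Samples

Let $d_x=d_\lambda=1$ and $b_i=G$. Consider $m$ independent signs whose common mean is either $s$ or $-s$, where

$$
0\le s\le s_m:=\sqrt{\log(1/\epsilon)/(16m)}\le1/4 .
$$

The Kullback–Leibler divergence between the two laws is $ms\log\frac{1+s}{1-s}\le4ms^2$. Any test errs under one of two laws with probability at least $\frac14\exp(-\mathrm{KL})$ [19, Theorem 2.2]. Here this is at least $\frac14\epsilon^{1/4}>\epsilon$. So on one of the two instances, with probability greater than $\epsilon$, the estimation error is at least half the distance between the two values of $h_1$.

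**Jacobian noise.** Let every Hessian equal $\alpha$. Let the sample Jacobians of client 1 be $\kappa_\lambda/2$ times the signs, and let the other Jacobians be zero. Take $m=N$ and $s=\min(s_N,\beta/\kappa_\lambda)$. The two values of $h_1$ differ by $\kappa_\lambda sG/\alpha$.

**Hessian noise.** Let every Jacobian equal $\beta$. Let each sample Hessian be $3\alpha/2$ plus $\kappa_x/2$ times a sign. Take $m=nN$ and $s=\min(s_{nN},\alpha/\kappa_x)$. Then $H=(3\alpha\pm\kappa_xs)/2\in[\alpha,2\alpha]$. The two values of $h_1$ differ by at least $\beta G\kappa_xs/(4\alpha^2)$.

Both pairs satisfy Assumptions 2 and 3. A pair whose noise level is zero is omitted. The larger of the two separations proves (a). ∎

### C.2 Number of Rounds

**Growth of polynomials.** Let $\mathcal I=[-\ell/3,-\alpha]\cup[\alpha,L/3]$ if $\ell\ge16\alpha$, and let $\mathcal I=[\alpha,L/3]$ otherwise. We claim that every real polynomial $\Psi$ of degree at most $k$ satisfies

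$$
|\Psi(0)|\le\exp(Ck/\Lambda)\max_{\mathcal I}|\Psi|.\tag{18}
$$

Suppose first that $\ell<16\alpha$. The extremal property of Chebyshev polynomials gives the factor $\big(\frac{1+u}{1-u}\big)^k$, where $u=\sqrt{3\alpha/L}\le1/\sqrt2$. Since $u\le C/\Lambda$ in this case, (18) follows.

For $\ell\ge16\alpha$, we use the trigonometric Remez inequality [20, Theorem 5.1.2]. It states that a real trigonometric polynomial of degree $k$ that is bounded by $1$ outside a subset of $[-\pi,\pi)$ of measure $s\le\pi/2$ is bounded by $\exp(4ks)$ everywhere.

Parametrize $x\in[-\ell/3,L/3]$ affinely by $\cos\vartheta$. For $|x|\le\alpha$,

$$
|d\vartheta/dx|=\big((x+\ell/3)(L/3-x)\big)^{-1/2}\le6/\sqrt{L\ell}.
$$

The gap $(-\alpha,\alpha)$ thus corresponds to a set of measure at most $24/\Lambda\le3/2$. This proves (18).

**Approximation of $1/x$.** Let $P_*$ be the best uniform approximation of $1/x$ on $\mathcal I$ of degree at most $M+1$, and let $\Delta$ be its error. Put

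$$
\Psi(x)=(1-xP_*(x))\,Q(x/\alpha).
$$

Then $\Psi(0)=1$ and $\deg\Psi\le M+2+R$. Part 1 of Lemma 2 gives $|\Psi|\le\alpha\Delta$ on $\mathcal I$. By (18),

$$
\Delta\ge(c/\alpha)\exp(-CM/\Lambda).\tag{19}
$$

By the Chebyshev alternation theorem, there are points $x_1<\dots<x_{M+3}$ in $\mathcal I$ at which $1/x-P_*$ has modulus $\Delta$ and alternating signs. Let $\mathfrak m$ be the probability measure with masses

$$
\mathfrak m_j\propto\prod_{k\ne j}|x_j-x_k|^{-1}
$$

at these points. Divided differences of order $M+2$ annihilate polynomials of lower degree. So every $P$ of degree at most $M+1$ satisfies $\sum_j(-1)^j\mathfrak m_jP(x_j)=0$. Consequently,

$$
\|1/x-P\|_{L^2(\mathfrak m)}\ge\Big|\sum_j(-1)^j\mathfrak m_j\big(1/x_j-P_*(x_j)\big)\Big|=\Delta.\tag{20}
$$

**The instance.** Let $H$ represent multiplication by $x$ on $L^2(\mathfrak m)$ in the orthonormal polynomial basis $\mathbf e_1,\dots,\mathbf e_{M+3}$. It is symmetric and tridiagonal, and its spectrum lies in $\mathcal I$. The space $\mathcal V_k=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$ consists of the polynomials of degree less than $k$. The vector $H^{-1}\mathbf e_1$ represents $1/x$.

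Write $H=H^{\rm o}+H^{\rm e}$, where $H^{\rm o}$ keeps the diagonal blocks on $\{1,2\},\{3,4\},\dots$. The remainder $H^{\rm e}$ is block diagonal on $\{1\},\{2,3\},\dots$ and has zero diagonal. Both matrices have norm at most $\|H\|\le L/3$.

Give $\lceil n/2\rceil$ clients the Hessian $nH^{\rm o}/\lceil n/2\rceil$, and give the others $nH^{\rm e}/\lfloor n/2\rfloor$. These Hessians average to $H$ and have norm at most $L$. Set $b_i=G\mathbf e_1$ and $J_i=\beta I$.

For each client and each $k$, either $\mathcal V_k$ or $\mathcal V_{k+1}$ is invariant under its Hessian. All subspaces therefore start inside $\mathcal V_2$, and they lie inside $\mathcal V_{M+2}$ after $M$ rounds. By (20), every output has error at least $\beta G\Delta$. Now (19) proves (b). ∎

## D Extensions of Theorem 1

### D.1 Use of Exact Jacobians

Setting $\kappa_x=\kappa_\lambda=0$ in Theorem 1 gives the following.

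**Corollary 1.** For $0<\varepsilon\le1/2$, FHGP with exact products attains $\|v_i-h_i\|\le\varepsilon\beta G/\alpha$ within $O\big(\frac{\sqrt{L\ell}}\alpha\log\frac1\varepsilon\big)$ calls. The length $S$ of a call does not depend on $\varepsilon$.

### D.2 Use of Inexact Inner-Solution

Near a degenerate stationary point, the Hessian can have arbitrarily small nonzero eigenvalues, so its pseudo-inverse is discontinuous. FHGP is nevertheless stable, with Assumption 2 required only at $x$ itself.

**Corollary 2.** Suppose that client $i$ evaluates all derivatives at a point $\hat x_i$ with $\|\hat x_i-x\|\le\Delta$, and that Assumption 3 holds there. Let $H_i,J_i$ be $\nu_g$-Lipschitz in $x$, and let $a_i,b_i$ be $\nu_f$-Lipschitz. Run FHGP using (7) with $\nu=\nu_g\Delta$, and put $G'=G+\nu_f\Delta$. Under the other hypotheses of Theorem 1, for each $i$, with probability at least $1-\epsilon$,

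$$
\|v_i-h_i\|\le\mathcal EG'+C\Big(1+\frac\beta\alpha\Big)\Big(\nu_f+\frac{\nu_gG'}\alpha\Big)\Delta .
$$

*Proof.* Mark quantities evaluated at the $\hat x_i$ with a prime. Then (17) holds with $b'$ and $G'$ in place of $b$ and $G$. We have

$$
v_i-h_i=(a_i'-a_i)-J_iH^\dagger(b'-b)-\frac1\alpha\Big[J_i(w_i-X^\dagger b')+(J_i'-J_i)w_i+(\hat J_i-J_i')w_i\Big].
$$

The first two terms have total norm at most $(1+\beta/\alpha)\nu_f\Delta$. Bound the bracket using (17), $\|J'_i-J_i\|\le\nu_g\Delta$, and (10). Markov's inequality finishes the proof. ∎

### D.3 Removal of the Spectral Gap

Suppose that $x$ lies on a differentiable branch $x(\lambda)$ of stationary points. Differentiating the stationarity condition gives $J_i=\Gamma_iH$ with $\Gamma_i=-n\,\mathrm d_{\lambda_i}x$. If $b$ also lies in the range of $H$, then (4) is the derivative along every such branch. In this situation, no lower bound on the nonzero eigenvalues is needed.

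**Theorem 3.** Suppose that Assumptions 1 and 3 hold, that $\|H_i\|\le L$, and that $H\succeq-\ell I$ with $0\le\ell\le L$. Suppose also that $b=Hw^*$ and $J_i=\Gamma_iH$. For $N\ge M$ and any $S\ge1$, there is an algorithm with the budgets of Theorem 1 such that, for each $i$, with probability at least $1-\epsilon$,

$$
\|v_i-h_i\|\le C\Big(\|w^*\|+\frac GL\Big)\left[\|\Gamma_i\|\Big(\kappa_x\sqrt{\frac p{nN}}+\frac{\sqrt{L\ell}}M+\frac L{M^2}+L\gamma\Big)+\kappa_\lambda\sqrt{\frac pN}\right].
$$

*Proof.* Let $\alpha_*$ be the expression that multiplies $\|\Gamma_i\|$ inside the square brackets, times a large absolute constant $C_0$. Until $C_0$ is fixed, the constants $C$ do not depend on it.

Put $\alpha_k=2^{-k}L$ and $X_k=H/\alpha_k$. Let $K$ be the largest nonnegative integer with $\alpha_K\ge\alpha_*$, or $0$ if there is none. In either case, $\alpha_K\le2\alpha_*$.

Construct $R_k,Q_k,\phi_k$ and the filter from the parameters $(\alpha_k,\max(\ell,\alpha_k),L)$. Put $N_k=\lceil2^{k-K}N/(4R_k)\rceil$. Starting from $w^0=0$, compute for $k<K$

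$$
r^k=\mathrm{PS}\Big(\big((b_j-\hat H_jw_j^k)/\alpha_k\big)_j\Big),\qquad o^k=\mathrm{Filter}(\phi_k,r^k,N_k),\qquad w^{k+1}=\mathrm{PS}(w^k+o^k).
$$

Here $\hat H_j$ averages $R_kN_k$ fresh samples. Return $v_i=a_i-\hat J_iw_i^K$, where $\hat J_i$ averages $N$ fresh samples.

**Budgets.** If $K\ge1$, geometric summation gives

$$
\sum_{k<K}R_k\le C\big(\sqrt{L\ell}/\alpha_K+\sqrt{L/\alpha_K}\big)\le M/4
$$

for large $C_0$. The budgets follow as in Appendix B.2. In epoch $k$, the quantity $\zeta$ of Lemma 4 is at most

$$
\zeta_k=2\cdot2^{-(K-k)/2}/C_0 .
$$

These numbers increase with $k$, and their sum over $k<K$ is at most $5/C_0$.

**One epoch.** Put $y_k=w^*-\bar w^k$ and $D_k=(L/\alpha_k)\operatorname{dis}(w^k)$. Let

$$
Z=\|w^*\|+G/L+\max_{k\le K}\big(\|y_k\|_p+\|X_ky_k\|_p+D_k\big),
$$

so that $|w^k|\le Z$. With $\Xi_j=\hat H_j-H_j$, we have

$$
\alpha_k(r_i^k-X_ky_k)=\sum_j(W_{ij}-\tfrac1n)(b_j-H_jw_j^k)-\frac1n\sum_jH_j(w_j^k-\bar w^k)-\sum_jW_{ij}\Xi_jw_j^k .
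$$

By (3) and Lemma 3, $\|r_i^k-X_ky_k\|_p\le D_k+C\zeta_kZ$. Hence $|r^k|\le CZ$, and Lemma 4 gives $|o^k|\le CZ$.

By (8), $w_i^{k+1}=\bar w^k+\bar o^k+\Delta_i$ with $|\Delta|\le C\gamma Z$. Therefore $D_{k+1}\le C\zeta_kZ$. Since $D_0=0$ and the $\zeta_k$ increase, we also have $D_k\le C\zeta_kZ$.

Now $y_{k+1}=Q_k(X_k)y_k-\varepsilon_k$, where

$$
\varepsilon_k=\phi_k(X_k)(\bar r^k-X_ky_k)+\big(\bar o^k-\phi_k(X_k)\bar r^k\big)+\bar\Delta .
$$

Lemmas 2 and 4 give $\|\varepsilon_k\|_p+\|X_k\varepsilon_k\|_p\le C\zeta_kZ$. Using $0\le Q_k\le1$, $|t|Q_k\le1$, and $X_{k+1}=2X_k$, we obtain

$$
\|y_{k+1}\|_p\le\|y_k\|_p+C\zeta_kZ,\qquad\|X_{k+1}y_{k+1}\|_p\le2\|y_k\|_p+C\zeta_kZ .
$$

**Combining the epochs.** We have $y_0=w^*$ and $\|X_0\|\le1$. Summing over the epochs gives

$$
Z\le C(\|w^*\|+G/L)+CZ/C_0 .
$$

Fix $C_0$ large enough to absorb the last term. By the definition of $Z$,

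$$
\|H(w^*-w_i^K)\|_p\le\alpha_K\big(\|X_Ky_K\|_p+D_K\big)\le2\alpha_*Z .
$$

Since $J_iH^\dagger b=J_iw^*$, we have

$$
v_i-h_i=\Gamma_iH(w^*-w_i^K)-(\hat J_i-J_i)w_i^K .
$$

By (10), its $p$-norm is at most $Z\big(2\|\Gamma_i\|\alpha_*+\kappa_\lambda\sqrt{p/N}\big)$. Markov's inequality completes the proof. ∎
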